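# How long does a typical task ordering forget catastrophically?

Claude

*Autonomous unpublished manuscript*

## Abstract

In continual linear regression with $T$ tasks, a random ordering has expected forgetting $O(1/k)$ after $k$ iterations, while the known guarantee for a cyclic ordering is $O(T^3/k)$. These guarantees are of different kinds. The cyclic one holds for all task collections at once, whereas the random one requires the collection to be fixed before the ordering is drawn. We hold both orderings to the same standard, by drawing the random ordering once and then taking the worst case over the tasks. We prove that its forgetting remains catastrophic for $T^{\Theta(\log\log T)}$ iterations. With high probability, the worst-case forgetting is $1-o(1)$ at every horizon between $T$ and $T^{(\ln\ln T)/3}$, and it is at most $k^{-1+\varepsilon}$ at every horizon $k\ge T^{C_\varepsilon\ln\ln T}$. Thus almost every ordering is superpolynomially slower than the cyclic one. The lower bound also holds under random reshuffling.

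## 1 Introduction

A continual learner fits a sequence of tasks one at a time, and may lose on old tasks what it gains on new ones. Evron et al. (2022) showed that in overparameterized linear regression this process is a product of orthogonal projections. They proposed to judge a task ordering by its *worst-case forgetting* over all realizable task collections, in any dimension.

When each task is seen once, this quantity approaches its maximal value $1$. When $T$ tasks are repeated cyclically for $k$ iterations, it is $O(T^3/k)$ (Swartworth et al., 2023). For random orderings, a line of work has brought the expected forgetting down to $O(1/k)$, with no dependence on $T$ or the dimension (Evron et al., 2026; Attia et al., 2025; Dereziński and Dong, 2026a,b). It is natural to conclude that most orderings are good and the cyclic one is comparatively poor.

That conclusion exchanges two quantifiers. Write $F_{\tau,S}(k)$ for the forgetting of an ordering $\tau$ on a collection $S$. The cyclic results bound $\sup_S F_{\tau,S}(k)$, but the random results bound $\sup_S\mathbb E_\tau F_{\tau,S}(k)$. The latter do not say that any individual ordering is good. Is a typical ordering safe for all tasks? If so, after how many iterations?

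We answer both questions. A typical ordering does become safe, but only after superpolynomially many iterations.

**Contributions.** For an ordering drawn uniformly at random, we prove the following statements, each with high probability.

- **Forgetting is catastrophic for a superpolynomial time.** For every $k\in[T,\,T^{(\ln\ln T)/3}]$, some collection has forgetting $1-o(1)$ at iteration $k$. The same holds if the tasks are reshuffled in every epoch.
- **Afterwards, the rate is nearly optimal.** For $k\ge T^{C_\varepsilon\ln\ln T}$, every task of every collection has loss at most $k^{-1+\varepsilon}$.
- **The threshold is $T^{\Theta(\log\log T)}$.** The two results determine the last catastrophic horizon up to the constant in the exponent. For a cyclic ordering, this horizon is $O(T^3)$.

## 2 Problem setting

**Motivating example.** A training system revisits its tasks according to a random schedule that is generated once and then reused on every dataset. We would like to certify the schedule itself, without assuming that future data is independent of it. A cyclic schedule admits such a certificate at polynomial length. We ask how long a random schedule must be to admit one.

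**Notation.** Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $X^+$ for the pseudoinverse. For a sequence $(x_t)$, let $\Delta x_t=x_t-x_{t-1}$. Intervals are sets of consecutive integers.

### 2.1 Task collections and fitting procedure

We use the setting of Evron et al. (2022). The class $\mathcal S_T$ contains all collections $S=\{(X_m,y_m)\}_{m=1}^T$, in any finite dimension $d$, such that $\|X_m\|\le1$, $\operatorname{rank}X_m<d$, and $y_m=X_mw^\star$ for a common $w^\star$ with $\|w^\star\|\le1$.

An ordering is a map $\tau:\mathbb N^+\to[T]$. Starting from $w_0=0$, the learner runs gradient descent to convergence on each presented task, which gives the block Kaczmarz update
$$w_t=w_{t-1}+X_{\tau(t)}^+\big(y_{\tau(t)}-X_{\tau(t)}w_{t-1}\big).$$

### 2.2 Worst-case forgetting

The forgetting and the worst-case forgetting of $\tau$ are
$$F_{\tau,S}(k)=\frac1k\sum_{t=1}^k\|X_{\tau(t)}w_k-y_{\tau(t)}\|^2,\qquad F_\tau(k)=\sup_{S\in\mathcal S_T}F_{\tau,S}(k)\in[0,1].$$
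Under the *i.i.d. ordering*, the $\tau(t)$ are independent and uniform on $[T]$. Under *random reshuffling*, $\tau$ is a concatenation of independent uniform permutations of $[T]$. We study the random variable $F_\tau(k)$.

## 3 Forgetting dynamics

Let $Q_m=X_m^+X_m$ and $P_m=I-Q_m$. The errors $x_t=w_t-w^\star$ satisfy
$$x_t=P_{\tau(t)}x_{t-1},\qquad \|x_0\|\le1,$$
and the loss of $w_k$ on task $m$ is at most $\|Q_mx_k\|^2$. We call a sum of terms $\|\Delta x_t\|^2$ an *energy*.

For the lower bound, we design the trajectory first and read off the tasks from it.

**Lemma 1 (Realizable trajectories).** Let $x_0,\dots,x_k$ be vectors with $\|x_0\|\le1$ such that, for all $s,t\in[k]$,
$$\langle\Delta x_t,x_s\rangle=0\quad\text{whenever }\tau(s)=\tau(t).\tag{1}$$
Let $H_m=\operatorname{span}\{x_s:s\in[k],\ \tau(s)=m\}$. Then some $S\in\mathcal S_T$ of dimension at most $k+2$ has errors $x_t$, and its loss on task $m$ at iteration $k$ is $\operatorname{dist}(x_k,H_m)^2$.

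*Proof.* Work in the span of the $x_t$. Let $X_m$ project onto $H_m^\perp$, and set $w^\star=-x_0$ and $y_m=X_mw^\star$. Since $x_t\in H_{\tau(t)}$ and $\Delta x_t\perp H_{\tau(t)}$, we have $x_t=P_{\tau(t)}x_{t-1}$. One additional unused coordinate makes all tasks rank deficient. ∎

For the upper bound, we need two estimates that hold for every collection.

**Lemma 2 (Energy estimates).**

1. If $\tau(s)=m$, then $\|Q_mx_t\|^2$ is at most $|s-t|$ times the energy of the steps between $s$ and $t$.
2. For every vector $z$ and every $a<k$,
$$\sum_{t=a+1}^k\|\Delta x_t\|^2\le2\|x_a-z\|^2+4\sum_{t=a+1}^k\|Q_{\tau(t)}z\|^2.$$

*Proof.* For the first claim, use $\|Q_mx_t\|\le\|x_t-x_s\|$ and Cauchy–Schwarz. For the second, sum the inequalities
$$\|x_t-z\|^2-\|x_{t-1}-z\|^2=-\|\Delta x_t\|^2-2\langle\Delta x_t,Q_{\tau(t)}z\rangle\le-\tfrac12\|\Delta x_t\|^2+2\|Q_{\tau(t)}z\|^2.\qquad∎$$

## 4 Main result: typical orderings forget for a superpolynomial time

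**Theorem 3 (Long catastrophic phase).** Let $\tau$ be the i.i.d. ordering or random reshuffling. With probability $1-o(1)$ as $T\to\infty$,
$$F_\tau(k)\ \ge\ 1-\exp\!\big(-\tfrac13(\ln T)^{1/10}\big)\qquad\text{for all }\ T\le k\le T^{(\ln\ln T)/3}.$$
For each $k$, a collection of dimension at most $k+2$ attains this bound.

**Proof sketch.** The full proof is in Appendix A. We want the error to rotate slowly, reaching a new orthogonal direction whenever the remaining time halves. Such a trajectory loses little norm and ends nearly orthogonal to almost all of its past. However, it violates Eq. (1).

To cancel the violation of a trajectory $a$ at task $m$, we append new coordinates. At every visit to $m$, they have the *same value* as $a$ and take the *opposite step*. Between visits, they fade out and back in along slow ramps. The ramps create new violations at other tasks, which we cancel with a second layer of coordinates, and so on.

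A coordinate in layer $\ell$ is indexed by $\ell$ distinct tasks, and it is nonzero only where all of them appear close together. In a random ordering of length $T^{\ell/3}$, this happens in at most one place. The last layer therefore has no violations with $s\ne t$. One more component removes those with $s=t$.

To keep the energy small, each ramp length must be roughly the square of the previous one. Ramps must also be much shorter than $T$. This leaves room for about $\log\log T$ layers. ∎

**Remark 4 (What protects the cyclic ordering).** Apart from two mild balance conditions, the proof uses one property of $\tau$: two separate short windows never share many tasks. A cyclic ordering is the opposite extreme, since every window recurs exactly. In particular, shuffling once ends the catastrophic phase within $O(T^3)$ iterations, while reshuffling in every epoch does not end it in polynomial time.

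**Remark 5 (Average iterate).** Suppose every task appears in every window of $g$ iterations. Lemma 2 and convexity show that the average iterate $\frac1k\sum_{t\le k}w_t$ has loss at most $(g^2+g)/k$ on every task. A typical ordering has $g=O(T\log k)$ for $k\ge T$. Theorem 3 therefore separates the last iterate from the average iterate superpolynomially.

## 5 The end of the catastrophic phase

**Theorem 6 (Nearly optimal rate for all collections at once).** For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $T\ge16$ and $k\ge T^{C_\varepsilon\ln\ln T}$. With probability at least $1-k^{-2}$, the i.i.d. ordering satisfies
$$F_\tau(k)\le\sup_{S\in\mathcal S_T}\max_{m\in[T]}\|X_mw_k-y_m\|^2\le k^{-1+\varepsilon}.$$

The exponent $-1$ cannot be improved. Give task $\tau(k)$ one solution line in the plane, and give all other tasks a line at angle $k^{-1/2}$ to it. Starting from a unit error on either line, all of those other tasks have loss $\Omega(1/k)$.

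**Proof sketch.** The full proof is in Appendix B. The construction of Section 4 works because the iterate anticipates the next task. We show that on a long enough typical ordering, no collection can make it do so.

Let $\bar Q=\frac1T\sum_mQ_m$. Anticipation is measured by sums of the form $\sum_t\langle(\bar Q-Q_{\tau(t)})z,x_{t-1}\rangle$. Summation by parts trades such a sum for a similar one whose test function depends on one more task. At a small cost in energy, each trade roughly squares the size of the test function. After $O(\log\log T)$ trades, it is negligible.

All the test functions are low-degree polynomials of the ordering. On a window of length $T^{O(\log\log T)}$, their empirical norms are controlled by one scalar Gram matrix, which does not depend on the tasks. It follows that on long time scales the iterates track the averaged dynamics $x\mapsto(I-\bar Q)x$. An iteration over time scales transfers its $1/k$ rate to the last iterate, up to a factor $k^\varepsilon$. ∎

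Summing the failure probabilities over $k$ and using Theorem 3 gives the threshold.

**Corollary 7 (Length of the catastrophic phase).** For the i.i.d. ordering, with probability $1-o(1)$ as $T\to\infty$,
$$\sup\{k:\ F_\tau(k)\ge1/2\}=T^{\Theta(\log\log T)}.$$

## 6 Related work

**Cyclic orderings.** Evron et al. (2022) proved the dimension-independent bound $T^2/\sqrt k$, and Swartworth et al. (2023) improved it to $O(T^3/k)$. Reich and Zalas (2022) obtained related residual estimates in Hilbert spaces. Theorem 3 shows that for a typical ordering there is no bound of the form $\operatorname{poly}(T)/k^c$, for any $c>0$.

**Random orderings.** The first bound on the expected forgetting was $O(d/k)$ (Evron et al., 2022). Dimension-independent exponents then improved from $1/4$ (Evron et al., 2026) to $1/2$ (Attia et al., 2025), $3/4$ and finally $1$ (Dereziński and Dong, 2026a,b; see also Schliserman and Koren, 2026). All of these fix the collection first. Theorem 6 recovers almost the same rate without that restriction, and Theorem 3 shows that its long initial phase is necessary.

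**Kaczmarz methods and Gibbs samplers.** Linear rates for random projections (Strohmer and Vershynin, 2009) depend on a spectral gap, and cyclic orders can be slower by a factor $T^2$ (Sun and Ye, 2021). Gaitonde and Mossel (2024) prove gap-dependent bounds that hold for a typical fixed sequence of updates and lose only a polynomial factor. Their order of quantifiers is the closest to ours. For gap-independent bounds on the last iterate, we find that the loss is superpolynomial.

**Alternating projections.** Products of projections converge in norm when every projection recurs with bounded gaps (Sakai, 1995). They can diverge under specially designed orders (Paszkiewicz, 2012; Kopecká and Müller, 2014), although most orders give convergence (Thimm, 2024). The idea of moving a vector through orthogonal directions by many small projections comes from these divergence examples and from the adversarial construction of Evron et al. (2022). In those works the order is chosen together with the subspaces. Our layered construction is needed because here the order is given.

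**Pseudorandomness and homogenization.** Hoza et al. (2021) found a similar reversal for permutation branching programs of unbounded width, where a structured generator outperforms a random one. Our iteration over scales follows the method of Avellaneda and Lin (1987), in which regularity is inherited from an averaged equation. The proofs below use none of these results.

## 7 Conclusion

When orderings are compared by their worst-case forgetting, the cyclic ordering is exceptionally good. It becomes safe after polynomially many iterations, while a typical ordering needs $T^{\Theta(\log\log T)}$. The advantage of random orderings at polynomial horizons thus depends on the tasks being independent of the schedule.

We have not determined the constant in the exponent, and for random reshuffling we have proved only the lower bound. Our hard collections have large rank, and their dimension may grow with the horizon. It remains open how the threshold behaves for rank-one tasks or under a bound on the dimension.

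---

## Appendix A. Supplementary material: the catastrophic phase (Section 4)

**Recall Theorem 3.** With probability $1-o(1)$, we have $F_\tau(k)\ge1-\exp(-\frac13(\ln T)^{1/10})$ for all $T\le k\le T^{(\ln\ln T)/3}$.

Throughout this appendix, $T$ is large, asymptotic notation is uniform in $k$, and $C$ is a sufficiently large absolute constant. Set
$$\ell=\lfloor\ln\ln T\rfloor,\qquad h=\big\lceil e^{(\ln T)^{1/10}}\big\rceil,\qquad G=\lceil T^{1/10}\rceil,\qquad K=T^{(\ln\ln T)/3},\qquad\sigma=h^{-1/2}.$$
Let $W$ be the power of two in $[\sqrt T,2\sqrt T)$. Since $2^\ell\le(\ln T)^{0.7}$,
$$\ell^{O(\ell)}=h^{o(1)},\qquad\ln K=h^{o(1)},\qquad h^{O(2^\ell)}=T^{o(1)}.\tag{2}$$

### A.1 Generic orderings

Give task $m$ the *color* $m\bmod(\ell+1)$, and give each iteration the color of its task. Call $\tau$ *generic on $[k]$* if:

- **(G1)** Every union $U\subseteq[k]$ of two intervals of length at most $3G$ satisfies $|\tau(U)|>|U|-\ell$.
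- **(G2)** Every interval of length $\lfloor\sqrt h\rfloor$ in $[k]$ contains $\ell+1$ consecutive iterations colored $0,1,\dots,\ell$, in this order.
- **(G3)** No task is seen more than $kT^{-3/4}$ times in $[k]$.

**Lemma 8.** Under either distribution, with probability $1-o(1)$, $\tau$ is generic on $[k]$ for all $T\le k\le K$.

*Proof.* Given the tasks at any set of at most $6G$ other iterations, $\tau(t)$ equals a specified task with probability at most $2/T$. It has a specified color with probability at least $1/(2\ell)$.

If (G1) fails for $U$, then $\ell$ iterations of $U$ repeat a task seen earlier in $U$. This has probability at most $(6G)^\ell(12G/T)^\ell=T^{-(0.8-o(1))\ell}$. Failure passes to supersets, so a union bound over $K^2=T^{(2/3+o(1))\ell}$ sets suffices.

For (G2), split the interval into disjoint runs of length $\ell+1$. Given the earlier runs, each has the required colors with probability at least $(2\ell)^{-\ell-1}$. By Eq. (2), all of them fail with probability at most $\exp(-h^{1/2-o(1)})=o(1/K)$.

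(G3) always holds under reshuffling. In the i.i.d. case, let $j=\lceil kT^{-3/4}\rceil\ge T^{1/4}$. A given task appears at least $j$ times with probability at most $\binom kjT^{-j}\le(eT^{-1/4})^j=o(1/(TK))$. ∎

From now on, fix $k\in[T,K]$ and an ordering that is generic on $[k]$.

A *burst* is a run as in (G2) such that, for each iteration $t$ in the run, task $\tau(t)$ is seen at no other iteration of $[k]$ within distance $G$ of $t$. Every interval $I$ of length $\lfloor h/3\rfloor$ contains a burst. Indeed, $I$ contains at least $\sqrt h/4$ disjoint runs as in (G2). By (G1), at most $2\ell$ iterations in the $G$-neighborhood of $I$ carry a task that is repeated in that neighborhood.

Distinct bursts are disjoint. Let them start at $t_1<\dots<t_n$, so that iteration $t_i+j$ has color $j$ for $0\le j\le\ell$. Note that $n\ge W$. Define
$$u_i=W+n-i\qquad(0\le i\le n).$$
Let $u(t)=u_i$, where $i$ is the number of bursts starting at or before $t$. Our trajectory will move only during bursts.

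### A.2 The slow rotation

Let $(e_q)_{q\in\mathbb Z}$ be orthonormal. Define
$$\Gamma(q+s)=\cos(\pi s/2)\,e_q+\sin(\pi s/2)\,e_{q+1}\qquad(q\in\mathbb Z,\ 0\le s\le1).$$
This curve has unit norm and is $(\pi/2)$-Lipschitz. Moreover, $\Gamma(\alpha)\perp\Gamma(\beta)$ whenever $|\alpha-\beta|\ge2$. Only finitely many of the $e_q$ will be used.

Let $r_i>0$ be given by $r_i^2=1-\sigma-\sigma\sum_{i'=1}^i1/u_{i'}$. Then
$$r_n^2\ge1-\sigma(2+\ln K)=1-h^{-1/2+o(1)}.\tag{3}$$
Layer $0$ of the trajectory is
$$a^{(0)}_t=r_i\,\Gamma(\log_2u_i)\qquad\text{when }u(t)=u_i.$$
It moves only at the iterations $t_i$, and $\|\Delta a^{(0)}_{t_i}\|\le3/u_i$.

Only coordinates with $2^q\ge W$ are used. On them, define $\Theta_0e_q=\sqrt{h2^{-q}}\,e_q$, so that $0\prec\Theta_0\preceq I$. Both $a^{(0)}_t$ and $\Delta a^{(0)}_t$ are supported on coordinates with $u(t)/2\le2^q\le4u(t)$. Hence
$$\|\Theta_0a^{(0)}_t\|^2\le\frac{2h}{u(t)},\qquad\|\Theta_0^{-1}\Delta a^{(0)}_t\|^2\le\frac{36}{h\,u(t)}.\tag{4}$$
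For $j\ge1$, put $\Theta_j=I$.

### A.3 The cancelling layers

Set $M_0=2h$ and $V_0=36/h$. For $j=1,\dots,\ell$, set
$$b_j=\lceil h^2M_{j-1}\rceil,\qquad M_j=Chb_jM_{j-1},\qquad V_j=C(\ell V_{j-1}+1/h).$$
Here $b_j$ will be a ramp length, while $M_j$ and $V_j$ will bound the squared size and speed of layer $j$. Since $h^4M_j\le(h^4M_{j-1})^2$, Eq. (2) gives
$$b_j,\,M_j\le T^{o(1)},\qquad V_j\le h^{-1+o(1)}.\tag{5}$$

We construct $a^{(j)}$ by induction, so that it moves only at the iterations $t_i+j-1$ and $t_i+j$. Write $a=a^{(j-1)}$ and $\Theta=\Theta_{j-1}$. The new layer is an orthogonal sum
$$a^{(j)}=\bigoplus_{m\text{ of color }j-1}a^{(j,m)},$$
where each block takes values in a copy of the space of $a$.

Cut $\{0,\dots,k\}$ just before each iteration $t_i+j$. This gives $n+1$ *cells*, each of length at most $h$. Fix a task $m$ of color $j-1$. Call a cell *marked* if it contains a visit $s$ to $m$, and define its *target* to be
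$$\Theta a_s+\Theta^{-1}\Delta a_s.$$
The target does not depend on the choice of $s$. If $s=t_i+j-1$, then $s$ is the only visit in its cell, by the definition of a burst. Otherwise, all visits in the cell precede any move of $a$ in that cell. This is because $a$ can move there only at $t_i+j-1$ and, when $j\ge2$, at $t_i+j-2$, which has a different color.

Assign a value to every cell as follows.

1. A marked cell receives its target.
2. Between successive marked cells whose indices differ by at most $2b_j$, interpolate linearly.
3. On every other side of a marked cell, decrease linearly to zero over $b_j$ cells, stopping early if the sequence of cells ends.
4. All remaining cells receive zero.

Let $a^{(j,m)}_t$ be the value of the cell containing $t$, except that $a^{(j,m)}_t=\Theta a_t$ when $\tau(t)=m$. The exception matters only if $t=t_i+j-1$, which is the last iteration of its cell.

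Thus $a^{(j)}$ moves only at the claimed iterations, and at $t=t_i+j-1$ only its block $m=\tau(t)$ moves. No visit to $m$ is the first iteration of a cell, so
$$a^{(j,m)}_s=\Theta a_s\quad\text{and}\quad\Delta a^{(j,m)}_s=-\Theta^{-1}\Delta a_s\qquad\text{whenever }\tau(s)=m.\tag{6}$$

**Lemma 9 (Size and speed).** For $0\le j\le\ell$ and all $t$,
$$\|\Theta_ja^{(j)}_t\|^2\le M_j/u(t),\qquad\|\Theta_j^{-1}\Delta a^{(j)}_t\|^2\le V_j/u(t).$$

*Proof.* The case $j=0$ is Eq. (4). Let $j\ge1$ and write $u=u(t)$. Since $b_j=o(W)$, the function $u(\cdot)$ varies by at most a factor $2$ within $3b_j$ cells of $t$. As $V_{j-1}\le M_{j-1}$, all targets in this range have squared norm $O(M_{j-1}/u)$.

At most $5b_jh$ tasks have a marked cell within $2b_j$ cells of $t$, and the blocks of all other tasks vanish at $t$. This proves the first bound.

For the second bound, there are three contributions to a step.

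- *Ramps to zero.* There are $O(b_jh)$ of them, each with squared step $O(M_{j-1}/(b_j^2u))$. Their total is $O(hM_{j-1}/(b_ju))=O(1/(hu))$.
- *Interpolations.* A task being interpolated across a cell boundary is seen within $2b_jh\le G$ iterations on both sides of it. By (G1), there are fewer than $\ell$ such tasks. The sequence $a$ moves at most twice per cell, and $\|\Theta\Delta a\|\le\|\Theta^{-1}\Delta a\|$. Targets that are $p$ cells apart therefore differ by $O(p\sqrt{V_{j-1}/u})$. The total is $O(\ell V_{j-1}/u)$.
- *The exception.* At any iteration it affects the step of at most one block, by a vector of squared norm $O(V_{j-1}/u)$.

The implied constants do not depend on $C$, so the squared step is at most $V_j/u$ when $C$ is large. ∎

**Lemma 10 (The last layer does not recur).** If $|s-t|\ge G$, then $\langle a^{(\ell)}_s,a^{(\ell)}_t\rangle=0$.

*Proof.* Unfolding the definition, $a^{(j)}$ is an orthogonal sum of components indexed by tuples $(m_0,\dots,m_{j-1})$, where $m_i$ has color $i$. The construction acts on each component separately.

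Suppose such a component is nonzero at $t$. Then $m_{j-1}$ is seen at some $s'$ with $|s'-t|\le(2b_j+1)h$, and the component $(m_0,\dots,m_{j-2})$ of $a^{(j-1)}$ is nonzero at $s'$ or $s'-1$. By induction, all tasks of the tuple are seen within distance $\sum_{i\le\ell}4b_ih<G/3$ of $t$.

If a component of $a^{(\ell)}$ were nonzero at both $s$ and $t$, two disjoint intervals of length at most $G$ would share $\ell$ distinct tasks. This contradicts (G1). ∎

### A.4 Balancing the norm

A projection decreases the squared norm by exactly the squared length of its step. We add one more component to enforce this balance over each burst.

Let $M=2\sum_{j=1}^\ell M_j\le T^{o(1)}$. Let $A_i$ be the norm of $a^{(1)}\oplus\dots\oplus a^{(\ell)}$ after burst $i$, and let $A_0$ be its initial norm. Lemma 9 gives $A_i^2\le M/(2u_i)$. Define
$$B_i=\sqrt{M/u_i-A_i^2}\ \ge\ \sqrt{M/(2u_i)}\ \ge\ A_i.$$
We will choose $\beta_0=0$ and increments $\beta_i-\beta_{i-1}\in[4h/G,\,2]$. When exactly $i$ bursts have been completed by iteration $t$, set
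$$z_t=B_i\Gamma(\beta_i),\qquad x_t=a^{(0)}_t\oplus\dots\oplus a^{(\ell)}_t\oplus z_t.$$
The component $z$ moves only at the iterations $t_i+\ell$. After burst $i$, we have $\|x_t\|^2=r_i^2+M/u_i$. Since $M/W=o(\sigma)$, we also have $\|x_0\|\le1$.

**Lemma 11.** The $\beta_i$ can be chosen so that, for every $i\in[n]$,
$$\|x_{t_i-1}\|^2-\|x_{t_i+\ell}\|^2=\sum_{t=t_i}^{t_i+\ell}\|\Delta x_t\|^2.\tag{7}$$

*Proof.* The left side does not depend on the angles. It equals
$$\frac\sigma{u_i}-\frac M{u_i(u_i+1)}=(1-o(1))\frac\sigma{u_i}.$$
By Lemma 9 and Eq. (5), the layers contribute at most $h^{-1+o(1)}/u_i=o(\sigma/u_i)$ to the right side. The same bound holds for $(A_i-A_{i-1})^2$. The component $z$ contributes
$$(B_i-B_{i-1})^2+B_iB_{i-1}\|\Gamma(\beta_i)-\Gamma(\beta_{i-1})\|^2.$$
Dividing $|B_i^2-B_{i-1}^2|$ by $B_i+B_{i-1}$ gives
$$|B_i-B_{i-1}|\le|A_i-A_{i-1}|+\sqrt{2M/u_i^3},$$
so the first term is $o(\sigma/u_i)$.

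With the increment $4h/G$, the second term is $O(Mh^2/(G^2u_i))=o(\sigma/u_i)$. With the increment $2$, the contribution of $z$ is at least $B_i^2>\sigma/u_i$. By continuity, some increment in between gives Eq. (7). ∎

### A.5 Proof of Theorem 3

We verify Eq. (1). Let $\tau(s)=\tau(t)=m$. If $t$ is outside the bursts, then $\Delta x_t=0$. Otherwise $t=t_i+j$, and there are three cases.

**Case $j<\ell$.** Only $a^{(j)}$ and $a^{(j+1,m)}$ move at $t$. By Eq. (6),
$$\langle\Delta x_t,x_s\rangle=\langle\Delta a^{(j)}_t,a^{(j)}_s\rangle-\langle\Theta_j^{-1}\Delta a^{(j)}_t,\Theta_ja^{(j)}_s\rangle=0.$$
This includes $s=t$.

**Case $j=\ell$ and $s\ne t$.** Only $a^{(\ell)}$ and $z$ move at $t$, and $|s-t|>G$ by the definition of a burst. Lemma 10 gives $\langle\Delta a^{(\ell)}_t,a^{(\ell)}_s\rangle=0$. At least $G/(2h)$ bursts lie strictly between $s$ and $t$. The angle at $s$ thus differs by at least $2$ from the angles at $t-1$ and $t$, so $\langle\Delta z_t,z_s\rangle=0$.

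**Case $j=\ell$ and $s=t$.** Every step satisfies $\|x_{t-1}\|^2-\|x_t\|^2=\|\Delta x_t\|^2-2\langle\Delta x_t,x_t\rangle$. By Eq. (7), these inner products sum to zero over the burst. The first $\ell$ of them vanish by the first case, so the last one vanishes too.

Lemma 1 now provides a collection $S$ with errors $x_t$. Let $e$ be the coordinate vector $e_{\log_2W}$ of layer $0$. Then $\langle x_k,e\rangle=r_n$, while $\langle x_t,e\rangle=0$ whenever $u(t)\ge2W$. The latter holds outside the last $Wh$ iterations.

Hence all but $Wh$ tasks have $H_m\perp e$, and so have loss at least $r_n^2$. By (G3) and Eq. (3),
$$F_{\tau,S}(k)\ge r_n^2\big(1-WhT^{-3/4}\big)\ge1-h^{-1/3}.$$
Together with Lemma 8, this proves the theorem. ∎

## Appendix B. Supplementary material: the end of the catastrophic phase (Section 5)

**Recall Theorem 6.** If $k\ge T^{C_\varepsilon\ln\ln T}$, then with probability at least $1-k^{-2}$, every task of every collection has loss at most $k^{-1+\varepsilon}$.

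It suffices to prove the bound $k^{-1+6\varepsilon}$ for $\varepsilon\le1/6$. Define the constants
$$\kappa=2\cdot3^{1/\varepsilon},\qquad\delta=(128\kappa)^{-1/2},$$
and let $q$ be the least integer with $7\cdot2^{-q/2}\le\delta/2$. Set
$$g=\max\{T,\lceil\ln k\rceil\}^3,\quad J=g^3,\quad D=q+\lceil\log_2\log_2J\rceil,\quad N=g^{5(D+1)},\quad L=\lceil k^\varepsilon\rceil.$$
We have $\ln N=O_\varepsilon(\ln g\cdot\ln\ln g)$. This is $O_\varepsilon(\ln T\ln\ln T)$ if $g=T^3$, and $o(\ln k)$ otherwise. Taking $C_\varepsilon$ large therefore ensures that $L\ge N^8$, and makes $g$ as large as needed in terms of $\varepsilon$. In particular, $n:=DJ+1\le g^4$.

### B.1 Typical orderings

A function $\Phi$ from $[T]^n$ to a Euclidean space has *low degree* if it is a sum of functions that each depend on at most $D+1$ arguments. Write $\Phi_t=\Phi(\tau(t),\dots,\tau(t+n-1))$. The symbol $\mathbb E$ denotes expectation over independent uniform arguments, with the function held fixed.

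Call $\tau$ *typical* if:

- **(T1)** Every interval of length $g$ in $[k]$ contains all tasks.
- **(T2)** Every interval $I\subseteq[k]$ with $|I|\ge L$ contains each task at most $2|I|/T$ times.
- **(T3)** For every interval $I\subseteq[k]$ of length $L$ and every low-degree $\Phi$, we have $\sum_{t\in I}\|\Phi_t\|^2\le2L\,\mathbb E\|\Phi\|^2$.

**Lemma 12.** The i.i.d. ordering is typical with probability at least $1-k^{-2}$. Also, every low-degree $\Phi$ satisfies $\max\|\Phi\|^2\le N\,\mathbb E\|\Phi\|^2$.

*Proof.* Identify $[T]$ with $\mathbb Z_T$. After complexification, a low-degree function expands as $\Phi=\sum_\chi\hat\Phi(\chi)\chi$, over the characters that involve at most $D+1$ coordinates. There are at most $(nT)^{D+1}\le N$ such characters. They are orthonormal and have modulus one, so the second claim follows from Cauchy–Schwarz.

Fix $I$ and consider the Gram matrix with entries $\frac1L\sum_{t\in I}\chi_t\overline{\chi'_t}$. Its diagonal entries equal $1$. An off-diagonal entry has mean zero and depends on at most $2L$ independent tasks, each of which changes it by at most $2n/L$. Apply McDiarmid's inequality to its real and imaginary parts. Its modulus exceeds $1/N$ with probability at most
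$$4e^{-L/(16n^2N^2)}\le4e^{-\sqrt L/16}.$$
If no entry does so, the matrix has norm at most $2$. Applying this bound to each coordinate of $\Phi$ gives (T3).

By a union bound, using Chernoff's inequality for (T2), the total failure probability is at most
$$kTe^{-g/T}+k^2Te^{-L/(3T)}+4kN^2e^{-\sqrt L/16}\le k^{-2},$$
where we used $g/T\ge\ln^2k$. ∎

The rest of the proof is deterministic. Fix a typical ordering and an arbitrary collection.

Let $\bar Q=\frac1T\sum_mQ_m$ and $\bar P=I-\bar Q$. The component of $x_t$ in $\ker\bar Q$ is constant and does not affect any loss, so we may assume that $\bar Q$ is invertible. Define the Euclidean norms
$$|x|_+^2=\langle x,\bar Qx\rangle,\qquad|x|_-^2=\langle x,\bar Q^{-1}x\rangle.$$
They satisfy $|\langle v,x\rangle|\le|v|_-|x|_+$. Since $0\preceq Q_m\preceq T\bar Q$,
$$|Q_mv|_-^2\le T\|Q_mv\|^2,\qquad|\langle(\bar Q-Q_m)v,x\rangle|\le T|v|_+|x|_+.\tag{8}$$

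### B.2 The iterates cannot anticipate the next task

Put $\eta_t=\|\Delta x_t\|^2+g^{-2}|x_{t-1}|_+^2$.

**Lemma 13.** For every interval $I\subseteq[k]$ of length $L$ and every vector $z$,
$$\Big|\sum_{t\in I}\langle(\bar Q-Q_{\tau(t)})z,\,x_{t-1}\rangle\Big|\le\delta\sqrt L\,|z|_+\Big(\sum_{t\in I}\eta_t\Big)^{1/2}.$$

*Proof.* Shift time so that $I=[L]$, normalize $|z|_+=1$, and let $H=\sum_{t\in I}\eta_t$.

**Test functions.** Let $\gamma_j=1$ for $j<q$, and $\gamma_j=2^{-2^{j-q}}$ for $j\ge q$. Define $\rho_0=1$ and $\rho_{j+1}=\gamma_j\rho_j/2$. Then
$$\rho_j\le2^{-j},\qquad\rho_j/\gamma_j=2^{1-j}\ \text{ for }j\ge q,\qquad\rho_D\le1/J.\tag{9}$$
Let $R_j=I-\gamma_j\bar Q$ and $\xi^0_t=(\bar Q-Q_{\tau(t)})z$. For $0\le j<D$, define
$$v^j_t=\sum_{i=0}^{J-1}\Big(1-\frac iJ\Big)R_j^{\,i}\xi^j_{t+i},\qquad\zeta^j_t=\frac1J\sum_{i=1}^JR_j^{\,i}\xi^j_{t+i},\qquad\xi^{j+1}_t=\gamma_j(\bar Q-Q_{\tau(t)})v^j_{t+1}.$$
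By induction, $\xi^j_t$ is a fixed function of $\tau(t),\dots,\tau(t+jJ)$ whose terms each involve at most $j+1$ tasks. Thus $\xi^j_t$, $v^j_t$, $\zeta^j_t$ and $Q_{\tau(t)}v^j_{t+1}$ all have low degree.

**Moments.** We claim that
$$\mathbb E\|\xi^j\|^2\le\rho_j,\qquad\mathbb E|\xi^j|_-^2\le2T\rho_j,\qquad\mathbb E\|Q_{\tau(t)}v^j_{t+1}\|^2=\mathbb E|v^j|_+^2\le\rho_j/\gamma_j.\tag{10}$$
For $j=0$, the first two bounds follow from Eq. (8), since a variance is at most a second moment. Assume they hold for $j$.

The function $\xi^j_t$ has mean zero over $\tau(t)$ when the later tasks are fixed. The summands of $v^j_t$ are therefore uncorrelated, and so are those of $\zeta^j_t$. For $\lambda,\gamma\in(0,1]$,
$$\sum_{i\ge0}\lambda(1-\gamma\lambda)^{2i}\le\frac1\gamma,\qquad\sum_{i\ge0}(\lambda-\lambda^2)(1-\gamma\lambda)^{2i}=\frac{1-\lambda}{\gamma(2-\gamma\lambda)}\le\frac1{2\gamma}.$$
Apply these inequalities to the eigenvalues of $\bar Q$, and note that $v^j_{t+1}$ does not depend on $\tau(t)$. The first inequality gives the third bound in Eq. (10). The second gives
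$$\mathbb E\|\xi^{j+1}\|^2=\gamma_j^2\,\mathbb E\langle v^j,(\bar Q-\bar Q^2)v^j\rangle\le\rho_{j+1}.$$
By Eq. (8), also $\mathbb E|\xi^{j+1}|_-^2\le\gamma_j^2T\,\mathbb E|v^j|_+^2\le2T\rho_{j+1}$. This proves Eq. (10).

Since $R_j$ is a contraction for $|\cdot|_-$, we further obtain
$$\mathbb E|\zeta^j|_-^2\le2T\rho_j/J,\qquad\mathbb E|v^j|_-^2\le2TJ.\tag{11}$$

**Summation by parts.** The definitions give $\xi^j_t=v^j_t-v^j_{t+1}+\gamma_j\bar Qv^j_{t+1}+\zeta^j_t$. Let $\Sigma_j=\sum_{t=1}^L\langle\xi^j_t,x_{t-1}\rangle$. Using $\Delta x_t=-Q_{\tau(t)}x_{t-1}$, we get
$$\Sigma_j=\Sigma_{j+1}+(1-\gamma_j)\sum_{t=1}^L\langle Q_{\tau(t)}v^j_{t+1},\Delta x_t\rangle+\sum_{t=1}^L\langle\zeta^j_t,x_{t-1}\rangle+\langle v^j_1,x_0\rangle-\langle v^j_{L+1},x_L\rangle.$$

We sum this identity over $0\le j<D$ to bound $\Sigma_0$. By the definition of $H$,
$$\sum_{t=1}^L\|\Delta x_t\|^2\le H,\qquad\sum_{t=1}^L|x_{t-1}|_+^2\le g^2H,\qquad|x_0|_+,\ |x_L|_+\le2g\sqrt H.$$
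Cauchy–Schwarz, (T3) and Eqs. (9)–(11) give the following bounds, in units of $\sqrt{LH}$.

- The terms with $\Delta x_t$ vanish for $j<q$. The others total at most $\sum_{j\ge q}\sqrt{2\rho_j/\gamma_j}\le7\cdot2^{-q/2}\le\delta/2$.
- The terms with $\zeta^j$ total at most $\sum_jg\sqrt{4T\rho_j/J}\le8\sqrt{T/g}$.
- The remainder $|\Sigma_D|$ is at most $g\sqrt{4T\rho_D}\le2\sqrt{T/g}$.
- By the second claim of Lemma 12, the boundary terms total at most $4Dg\sqrt{2NTJ/L}$.

Since $T\le g^{1/3}$ and $L\ge N^8$, the last three items sum to at most $\delta/2$ when $g$ is large. ∎

### B.3 Improving from one time scale to the next

For $L\le p\le k$, define
$$E(p)=\sum_{t=k-p+1}^k\|\Delta x_t\|^2,\qquad\Psi(p)=\min_z\big\{\|x_{k-p}-z\|^2+p\,|z|_+^2\big\}.$$
Lemma 2, together with (T1) and (T2), gives
$$E(p)\le8\Psi(p),\qquad\sum_{t=k-p}^{k-g}|x_t|_+^2\le g^2E(p).\tag{12}$$

**Lemma 14.** If $L^4\le p\le k$, then some integer $p'\in[p/\kappa,\,2p/\kappa]$ satisfies $\Psi(p')\le3(p'/p)\Psi(p)$.

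*Proof.* Let $a=k-p$ and $E=E(p)$.

**Choosing the new starting time.** There are at least $p/(2\kappa L)$ times $b$ such that $k-b\in[p/\kappa,2p/\kappa]$ and $L$ divides $b-a$. All of them are at most $k-g$. By Eq. (12), one of them has $|x_b|_+^2\le2\kappa Lg^2E/p$. Fix this $b$ and put $p'=k-b$. Since $(I-\bar P^{L^2})^2\preceq L^2\bar Q$,
$$\|x_b-\bar P^{L^2}x_b\|^2\le L^2|x_b|_+^2\le\delta^2E.\tag{13}$$
Eq. (12) also gives $\sum_{t=a+1}^b\eta_t\le2E$.

**Comparing with the averaged dynamics.** Let $y=\bar P^{L^2+b-a}x_a$. For a unit vector $v$, set $z_t=\bar P^{L^2+b-t}v$. Telescoping $\langle z_t,x_t\rangle$ gives
$$\langle v,\bar P^{L^2}x_b-y\rangle=\sum_{t=a+1}^b\langle(\bar Q-Q_{\tau(t)})z_t,\,x_{t-1}\rangle.\tag{14}$$
Because $\sum_{i\ge0}\bar Q\bar P^{2i}\preceq I$,
$$\sum_t|z_t|_+^2\le1,\qquad\sum_t|\bar Qz_t|_+^2\le\|\bar Q\bar P^{L^2}\|^2\le L^{-4}.$$

Split $(a,b]$ into blocks $(c,c+L]$. In each block, replace $z_t$ in Eq. (14) by $z_c=\bar P^{t-c}z_t$. Since $|z_c|_+\le|z_t|_+$, we have $\sum_cL|z_c|_+^2\le1$. By Lemma 13 and Cauchy–Schwarz, the modified sum is at most $\delta\sqrt{2E}$ in absolute value.

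For the replacement error, note that $|z_t-z_c|_+\le L|\bar Qz_t|_+$. By Eqs. (8) and (12), the error is at most $T\cdot L^{-1}\cdot g\sqrt E\le\delta\sqrt E$. Taking the supremum over $v$ and using Eq. (13), we obtain
$$\|x_b-y\|\le4\delta\sqrt E.$$

**Using the averaged dynamics.** Let $z$ attain the minimum in $\Psi(p)$. The exponent $\nu=L^2+b-a$ is at least $p/2$, so $\bar Q\bar P^{2\nu}\preceq I/p$. Therefore $|y|_+\le|z|_++\|x_a-z\|/\sqrt p$, which gives $p|y|_+^2\le2\Psi(p)$. Using $y$ in the definition of $\Psi(p')$,
$$\Psi(p')\le16\delta^2E+2\frac{p'}p\Psi(p)\le\Big(\frac1\kappa+\frac{2p'}p\Big)\Psi(p)\le3\frac{p'}p\Psi(p).\qquad∎$$

### B.4 Proof of Theorem 6

Taking $z=0$ shows that $\Psi(k)\le1$. In Lemma 14 we have $(p'/p)^\varepsilon\le(2/\kappa)^\varepsilon=1/3$, so
$$\Psi(p')\le(p'/p)^{1-\varepsilon}\Psi(p).$$
Start from $p=k$ and apply the lemma until $p<L^4$. The final $p$ is at least $L^4/\kappa\ge L\ge g$, and it satisfies $\Psi(p)\le(L^4/k)^{1-\varepsilon}$.

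By (T1), every task $m$ is seen in the last $g$ iterations. Lemma 2 and Eq. (12) then give
$$\|X_mw_k-y_m\|^2\le\|Q_mx_k\|^2\le g\,E(p)\le8gL^4k^{-1+\varepsilon}\le k^{-1+6\varepsilon}.$$
Typicality does not depend on the collection. The bound therefore holds for all $S\in\mathcal S_T$ simultaneously, on the event of Lemma 12. ∎
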